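# An Almost Instance-Optimal Procedure for Computing the Signed Distance Between Convex Objects in Three-Dimensional Space

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Two compact convex sets in the unit ball of $R^3$ are known only through their support mappings. We give a randomized, always correct algorithm that finds their signed distance (separation or penetration depth) to within $\epsilon$. On every pair of sets, its expected number of support evaluations is at most $O(\log^9(2/\epsilon))$ times the number used by any always correct procedure, even one designed for that pair. Methods that bound the depth by a convex hull of support points of the set difference can need the square of the optimal number. In dimension five or more, every always correct procedure loses a power of $1/\epsilon$ on some pair.**

## I. Introduction

Contact simulation and path planning need to know how far apart two objects are and, when they overlap, how far one must move to free it. Gilbert, Johnson, and Keerthi [1] showed that the first question can be answered for convex objects from support mappings alone. The second concerns the negative distance of [2], [3]. It is a nonconvex problem, and [1] gives only a bound, of undetermined quality, from the final simplex.

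The difficulty of the second question varies greatly with the objects. A few points may prove that two boxes overlap by a given amount, while two concentric balls need on the order of $1/\epsilon$ points for accuracy $\epsilon$. A worst-case estimate therefore says little about a particular pair. We ask whether one algorithm can be nearly as economical on *every* pair as the best procedure for that pair. In $R^3$ the answer is yes, up to a power of $\log(1/\epsilon)$, when cost is the expected number of support evaluations. No smoothness, polyhedral structure, or general position is assumed.

Earlier work falls into three groups. The usual practical method is the expanding polytope algorithm of van den Bergen [4], which enlarges the final simplex of [1] inside the set difference. Worst-case results include the exact algorithm of Agarwal *et al.* [5] for explicit polytopes, the approximation of any convex body in $R^3$ with $O(1/\epsilon)$ vertices [6], and the nearly optimal approximation of Minkowski sums by Arya, da Fonseca, and Mount [7]. Finally, instance optimality [8] has been studied for nearest points on Lipschitz curves [9] and for approximating the boundary of a single convex set [10], [11]. We know of no earlier bound of this kind for the signed distance.

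Approximating the objects does not give such a bound, since most of their boundaries may be irrelevant. Nor can one work only with their difference. Sets of $M_1$ and $M_2$ points have $M_1M_2$ differences, so a short proof may dispose of quadratically many local minima, and the algorithm cannot afford to visit them all. Our main geometric result is that the solutions of the local problems can be arranged in a few ordered families, within which one solution can replace another. Random sampling of unsatisfied constraints, an idea we take from Clarkson [12], then exploits these families without ever finding them.

Section II defines the problem and states the main theorem. Section III gives two lemmas. The algorithm is described in Section IV and analyzed in Section V. Section VI shows what is lost by passing to the set difference, and Section VII treats higher dimensions. The two longer proofs are in the appendices.

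## II. Object Representations and Signed Distance

Let $K_1,K_2$ be nonempty compact convex subsets of the unit ball of $R^m$. Except in Section VII and Appendix II, $m=3$. For compact $X$, write $\operatorname{co}X$ for the convex hull and
$$h_X(u)=\max\{x\cdot u:x\in X\}.$$
A *support mapping* $s_X$ selects a maximizer. An *evaluation* is one call of $s_{K_1}$ or $s_{K_2}$. Arithmetic is exact.

Put $K=K_1-K_2$ and
$$r(K)=\min_{|u|=1}h_K(u),\qquad d(K_1,K_2)=-r(K).\tag{1}$$
If the objects are disjoint, $d$ is their Euclidean distance. Otherwise $r(K)$ is the distance from the origin to the boundary of $K$, which is the penetration depth. Replacing an object by a subset cannot decrease $d$.

Fix $0<\epsilon\le 1/2$ and let $L=\log_2(2/\epsilon)$. A procedure, possibly randomized, is *valid* if, for all objects and support mappings, it halts with probability one and every halting run returns an interval of length at most $\epsilon$ that contains $d$.

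A *certificate* is a pair of nonempty finite sets $Y_i\subset K_i$ with
$$d(\operatorname{co}Y_1,\operatorname{co}Y_2)\le d(K_1,K_2)+\epsilon.\tag{2}$$
Let $N=N(K_1,K_2,\epsilon)$ be the least total number of points in a certificate. For polytopes, $N$ is at most the total number of vertices. In all cases, $\epsilon/2$-nets show that $\log N=O(L)$.

*Lemma 1:* Every halting run of a valid procedure makes at least $N$ evaluations.

*Proof:* Both objects must be evaluated, because changing an unexamined object from $\{0\}$ to the unit ball changes $d$ by one. Let $Y_i$ be the points returned from $K_i$. The same run is possible on $\operatorname{co}Y_1,\operatorname{co}Y_2$, with suitable support mappings. Its output therefore contains both signed distances, which gives (2). ∎

*Theorem 1:* For $m=3$, the Signed Distance Algorithm of Section IV is valid, and its expected number of evaluations is $O(NL^9)$. The implied constant is absolute, and the algorithm is not given $N$.

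## III. Preliminaries

The algorithm needs a subroutine for the convex problem considered in [1]. To have a guaranteed rate, we use the classical center-of-gravity method [13].

*Lemma 2:* Let $A,B\subset R^3$ be compact and convex, and suppose all points of $A+B$ are within distance $D$ of $y$. Let $0<\tau\le D$. With $O(1+\log(D/\tau))$ evaluations one can find either

1) points $p\in A$, $q\in B$ with $|p+q-y|\le\tau$, or
2) a unit vector $z$ with $h_{A+B}(z)<z\cdot y$.

*Proof:* Keep a list of points $x_j=s_A(u_j)+s_B(u_j)$, starting from any direction. If their convex hull comes within $\tau$ of $y$, the corresponding convex combinations give 1). Otherwise let $u$ be the centroid of
$$G=\{v\in[-1,1]^3: v\cdot(y-x_j)\ge0\text{ for all }j\},$$
and compute $x=s_A(u)+s_B(u)$. If $u\cdot x<u\cdot y$, return $u/|u|$. If not, append $x$. Unless $x=y$, the new inequality removes at least a fraction $1/e$ of the volume of $G$, since every halfspace containing the centroid of a convex body contains that fraction of its volume [14].

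While the hull is farther than $\tau$ from $y$, some unit vector $v$ has $v\cdot(y-x_j)>\tau$ for all $j$. Then $G$ contains the ball of radius $\tau/(2D)$ about $v/2$. This bounds the number of steps. ∎

We call this a *probe at $y$ with tolerance $\tau$*. It *succeeds* in case 1) and *fails* in case 2).

The next lemma, needed only for the analysis, will be applied in a plane of directions. Its proof adapts the hereditary segment tree of [15]. Related bounds on tangencies appear in [16]. Single points count as segments.

*Lemma 3:* Let $\mathcal E$ and $\mathcal G$ each be a family of pairwise disjoint convex sets in the plane, with $n\ge2$ sets in all. There are $O(n\log n)$ segments with the following property. Whenever $E\in\mathcal E$ meets $G\in\mathcal G$, one of the segments lies in $E$ and meets $G$, and one lies in $G$ and meets $E$.

*Proof:* Mark a point in every nonempty $E\cap G$, and replace each set by the convex hull of its marked points. Rotate so that the marked points have distinct abscissas. Build a balanced binary tree on them in order of abscissa; its depth is $O(\log n)$. The points of a node span a closed interval of abscissas, and hence a vertical slab.

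Call a set *short* at a node if its projection meets the interval without containing it. Call it *long* if its projection contains the interval but not that of any proper ancestor. On each level, a set is short at no more than two nodes and long at no more than four.

At each node, record a chord across the slab in every long set. The long sets of one family are disjoint and convex, so they have the same vertical order throughout the slab. For each long or short set $X$, consider the long sets of the other family whose marked point with $X$ belongs to the node. If there are any, take the lowest and the highest. Record their two marked points with $X$, and the segment joining these points. In total, $O(n\log n)$ segments are recorded.

Given an intersecting pair, descend toward its marked point until one of the two projections first contains the interval. There one set $Z$ is long, and the other set $X$ is long or short. If $Z$ is lowest or highest for $X$, their marked point was recorded. Otherwise the segment recorded in $X$ has one end below the chord of $Z$ and one end above it, so the two segments meet. ∎

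## IV. The Algorithm

The basic task is to compare $r(K)$ with a trial depth $t>0$, with a relative tolerance determined by a number $\delta\in\{1/2,1/4,\dots\}$. Put
$$A=K_1/t,\qquad B=-K_2/t,\qquad h=h_A+h_B,\qquad R=1/t.$$
Divide the unit sphere into latitude-longitude cells of diameter at most $\delta/8$. Let $\hat w$ be a fixed representative of the cell containing $w$.

*Ray Subalgorithm:* Given a unit vector $w$, probe $A+B$ at $(1+3\gamma)\hat w$ with tolerance $\gamma/2$, for $\gamma=1,1/2,\dots,\delta$ in turn. Stop at the first success.

Call $w$ *regular* if a success occurs. Denote the successful value and the points found by $\gamma(w),p(w),q(w)$. These depend only on the cell of $w$, and
$$|p(w)+q(w)-(1+3\gamma(w))w|\le\gamma(w).\tag{3}$$
If $w$ is not regular, the last probe gives a unit vector $z$ with $h(z)<1+3\delta$.

*Depth Test:* Start with sets $P\subset A$ and $Q\subset B$, each consisting of one support point.

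1) If $h_P+h_Q\ge1$ on the unit sphere, report $r(K)\ge t$.
2) Draw $w$ uniformly from $U=\{w:|w|=1,\ h_P(w)+h_Q(w)<1+\delta\}$.
3) Apply the Ray Subalgorithm to $w$. If $w$ is not regular, report $r(K)<(1+3\delta)t$.
4) Add $p(w)$ to $P$ and $q(w)$ to $Q$, and return to 1).

Either report ends the test, and both are correct. Notice that $P$ and $Q$ are stored separately, so a point found in one step is combined with the points found in all the others.

*Signed Distance Algorithm:*

1) Probe $K$ at the origin with tolerance $\epsilon/8$.
2) If the probe fails, then $0<d\le2$. Bisect this interval as follows. At the midpoint $t$, add a ball of radius $t$ to $K_1$ and probe the new difference at the origin with tolerance $\epsilon/4$. Success gives $d\le t+\epsilon/4$, and failure gives $d>t$. Return the interval when its length is at most $\epsilon$.
3) If the probe succeeds, set $[a,b]=[-\epsilon/8,2]$. This interval contains $r(K)$.
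4) While $\Delta=b-a>\epsilon$, let $t=a+\Delta/2$, and let $\delta$ be the largest power of two not exceeding $\Delta/(16t)$. Run the Depth Test and, according to its report, replace $a$ by $t$ or $b$ by $(1+3\delta)t$.
5) Return $[-b,-a]$.

Each update multiplies the length of the interval by at most $3/4$. Thus steps 1) and 2) take $O(L^2)$ evaluations, and step 4) runs $O(L)$ tests. The direction that last lowered $b$ also gives a separating translation of nearly least length.

In each test $3\Delta/8\le t\le2$, and so
$$\epsilon/64\le\delta\le1/6,\qquad 1/2\le R\le 3/\epsilon.\tag{4}$$
By Lemma 2, the Ray Subalgorithm takes $O(L^2)$ evaluations. Also,
$$r(K)-\epsilon\ge t-3\Delta/2\ge(1-48\delta)t.$$
A smallest certificate therefore yields sets $A^*\subset A$ and $B^*\subset B$, with $N$ points in all, such that
$$h_{A^*}(u)+h_{B^*}(u)\ge\rho|u|\quad(u\in R^3),\qquad \rho=1-48\delta.\tag{5}$$
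This holds whether or not $t$ exceeds the true depth.

The remaining work in the $n$th iteration is polynomial in $n$ and $L$, in real arithmetic with elementary functions. Step 1) of the test requires the convex hull of at most $n^2$ points. The set $U$ is the complement of at most $n^2$ spherical caps. Only the cell of $w$ is needed, and it can be drawn by $O(L)$ bisections, each weighted by the area of $U$ in the two halves.

## V. The Number of Evaluations

Consider one Depth Test. A set $C$ of regular directions is a *cluster* if
$$(p(w')+q(w'))\cdot w\ge1+\delta\qquad(w,w'\in C).\tag{6}$$
It is an *$A$-chain* if there is a real function $\sigma$ on $C$ such that, for $w,w'\in C$,
$$\sigma(w')\ge\sigma(w)\quad\Longrightarrow\quad p(w')\cdot w\ge p(w)\cdot w-\gamma(w)/2.\tag{7}$$
A *$B$-chain* is defined in the same way with $q$ in place of $p$. The sets and functions below are measurable, and each $\sigma$ takes finitely many values.

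*Theorem 2:* Under (4) and (5), there is a family of $\Lambda=O(NL^5)$ clusters and chains with the following property. Each regular direction belongs either to one cluster and no other member, or to one $A$-chain, one $B$-chain, and no other member.

Appendix I contains the proof. The idea is that $p(w)\cdot u$ is nearly determined for $u$ on one of the segments of Lemma 3. Only its slope across the segment remains free, and that slope supplies the order $\sigma$.

*Proof of Theorem 1:* It suffices to show that a Depth Test has $O(NL^6)$ iterations in expectation.

Put $\sigma=0$ on clusters. At any stage, the *remainder* of a member $C$ consists of its directions whose value of $\sigma$ exceeds that of every direction already drawn from $C$. Every regular $w\in U$ belongs to a remainder. For a direction in a cluster this follows from (6). For a direction in two chains and in neither remainder, (3) and (7) give
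$$h_P(w)+h_Q(w)\ge(p(w)+q(w))\cdot w-\gamma(w)\ge1+\gamma(w)\ge1+\delta,$$
so $w\notin U$.

Let $\mu$ be normalized area, and let $m_C$ be the measure of the part of $U$ in the remainder of $C$. These numbers never increase. The function $h_P+h_Q$ is $2R$-Lipschitz. Hence, whenever step 2) is reached, $U$ contains a cap of chordal radius $\delta/(2R)$, and
$$\mu(U)\ge\mu_0=\delta^2/(16R^2).$$
Call $C$ *heavy* if $m_C\ge\mu(U)/(4\Lambda)$. We claim that, with conditional probability at least $1/16$, the next iteration either ends the test or at least halves $m_C$ for a heavy $C$.

If irregular directions make up half of $U$, this is immediate. Otherwise the heavy members satisfy $\sum m_C\ge\mu(U)/4$. For each heavy $C$, consider the directions counted by $m_C$ that lie at or above their median value of $\sigma$. They have measure at least $m_C/2$, and drawing any of them halves $m_C$. No direction belongs to more than two members, so the union of these sets has measure at least $\mu(U)/16$. This proves the claim.

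A member can be halved while heavy at most $1+\log_2(4\Lambda/\mu_0)=O(L)$ times. The expected number of iterations is therefore $O(\Lambda L)=O(NL^6)$. Each iteration takes $O(L^2)$ evaluations, and there are $O(L)$ tests. ∎

## VI. An Example: The Cost of Using the Set Difference

For disjoint objects it is natural, as in [1], to work entirely with $K$. The expanding polytope algorithm retains this approach for intersecting objects: its lower bound on the depth is $r(\operatorname{co}Y)$, where $Y$ is the set of support points of $K$ found so far. The next result applies to every method that certifies its answer in this way, whatever directions it chooses.

*Theorem 3:* There is a fixed pair of objects in $R^3$ for which $N=O(\epsilon^{-1/4})$ as $\epsilon\to0$, while every finite $Y\subset K$ with $r(\operatorname{co}Y)\ge r(K)-\epsilon$ has $\Omega(\epsilon^{-1/2})$ points.

*Proof:* A fixed change of scale affects only the constants. Take two perpendicular parabolic plates,
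$$K_1=\{(\xi,0,\zeta):|\xi|\le1,\ -1\le\zeta\le-\xi^2/2\},$$
$$-K_2=\{(0,\eta,\zeta):|\eta|\le1,\ -2\le\zeta\le1-\eta^2/2\}.$$
The set $K$ lies below the paraboloid $\zeta=1-(\xi^2+\eta^2)/2$, so $r(K)\le1$.

Choose nodes $\pm\xi_i$, where $\xi_0=0$ and $\xi_{i+1}=\min\{1,\xi_i+(\xi_i^2+\sqrt\epsilon)/2\}$. The sequence passes $\epsilon^{1/4}$ in $O(\epsilon^{-1/4})$ steps. After that, $1/\xi_i$ decreases by at least $1/3$ at each step but the last. Thus there are $O(\epsilon^{-1/4})$ nodes. The piecewise linear interpolant $f$ of $\xi^2/2$ satisfies
$$0\le f(\xi)\le\xi^2/2+(\xi^4+\epsilon)/16.$$
Since $\sqrt{1-s}\le1-s/2-s^2/8$, every point $(\xi,\eta,\zeta)$ of the unit ball has $\zeta-\epsilon\le1-f(\xi)-f(\eta)$. Now write
$$(\xi,\eta,\zeta-\epsilon)=(\xi,0,-f(\xi))+(0,\eta,\zeta-\epsilon+f(\xi)).$$
The first term is in the convex hull of the points of the first parabola at the nodes. The second is in the hull of the corresponding points of the second plate and its two lower corners. The sum of these hulls therefore contains a unit ball centered within $\epsilon$ of the origin. Hence $r(K)=1$ and $N=O(\epsilon^{-1/4})$.

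Suppose $Y\subset K$ and $r(\operatorname{co}Y)\ge1-\epsilon$. For each $x\in R^2$ with $|x|\le\epsilon^{1/4}$, some $(y,\zeta)\in Y$ satisfies
$$1+\frac{|x|^2}2-\frac{|x-y|^2}2\ \ge\ x\cdot y+\zeta\ \ge\ (1-\epsilon)\sqrt{1+|x|^2}\ \ge\ 1+\frac{|x|^2}2-\frac\epsilon8-2\epsilon.$$
Thus $|x-y|^2\le5\epsilon$. Comparing areas shows that $Y$ has at least $\epsilon^{-1/2}/5$ points. ∎

## VII. Higher Dimensions

Theorem 1 is not a consequence of convexity alone.

*Theorem 4:* Fix $m\ge5$. There is a $c>0$ such that, for all sufficiently small $\epsilon$, every valid procedure makes at least $\epsilon^{-c}N$ evaluations in expectation on some pair of polytopes in the unit ball of $R^m$, with suitable support mappings.

The proof is in Appendix II. It encodes the points of a planar grid as local minima and hides a small set of lines that covers most of them. The representation of point-line incidences in five dimensions follows Erickson [17], and the grid is that of Elekes [18].

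## VIII. Conclusion

In three dimensions, the number of support evaluations needed to find the signed distance is, up to a power of a logarithm, the number of points needed to prove it. Any evaluation bound for a valid method on a special class of objects therefore holds for our algorithm, within that factor and without knowledge of the class. Spherical extensions need no separate treatment, since they subtract their radii from (1).

The comparison concerns evaluations; total arithmetic work is not claimed to be optimal. The exponent nine has not been optimized, and no numerical experiments have been made. We do not know whether randomization can be removed, or what happens in dimension four.

## Appendix I: Proof of Theorem 2

All implied constants are absolute. There are $O(L)$ possible values of $\gamma(w)$. We fix one value $\gamma$ and construct $O(NL^4)$ sets for the directions having that value.

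*Clusters:* If $|w-w'|\le\sqrt\gamma/2$, then (3) gives
$$(p(w')+q(w'))\cdot w\ge(1+3\gamma)(1-\gamma/8)-\gamma\ge1+\gamma.$$
The directions in any cap of radius $O(\sqrt\gamma)$ can therefore be divided into $O(1)$ clusters. This settles the case $\gamma>\gamma_0$, where $\gamma_0\le1/100$ is a sufficiently small constant. Assume now that $\gamma\le\gamma_0$. Then $1/2\le\rho\le1$.

*A nearly minimizing direction:* The probe at level $2\gamma$ failed. It gave a unit vector $z$ with
$$1-48\gamma\le\rho\le h(z)<(1+6\gamma)\,z\cdot\hat w.$$
Hence the angle between $z$ and $w$ is $O(\sqrt\gamma)$. Rescale $z=z(w)$ so that it lies on the boundary of $[-1,1]^3$. The six faces are treated separately, so assume that it lies on $\Pi=[-1,1]^2\times\{1\}$. Then $h(z)-\rho|z|\le100\gamma$. By (5), the three quantities
$$h_A(z)-h_{A^*}(z),\qquad h_B(z)-h_{B^*}(z),\qquad h_{A^*}(z)+h_{B^*}(z)-\rho|z|\tag{8}$$
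are nonnegative, so each is at most $100\gamma$.

*Two partitions of $\Pi$:* We partition $\Pi$ into $O(NL^2)$ convex sets $E$, each with a point $a_E\in A^*$, such that for all $u,v\in E$,
$$h_{A^*}(u)=a_E\cdot u,\qquad h_{A^*}(2u-v)\le a_E\cdot(2u-v)+\gamma.\tag{9}$$
The regions of linearity of $h_{A^*}$ form a convex subdivision of $\Pi$ of size $O(N)$. Triangulate it, and consider each relatively open triangle, edge, and vertex. Put $\theta=\gamma/(12R)$. Classify the points of such a simplex according to which of
$$(0,\theta],\ (\theta,2\theta],\ (2\theta,4\theta],\ \dots$$
contains each barycentric coordinate. The classes are convex. There are $O(L^2)$ of them per simplex, since some coordinate is at least $1/3$.

If $u,v$ are in one class, all barycentric coordinates of $2u-v$ are at least $-\theta$. That point is thus within $6\theta$ of the simplex. The function $h_{A^*}(x)-a_E\cdot x$ vanishes on the simplex and is $2R$-Lipschitz. This proves (9).

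Construct sets $G$ and points $b_G\in B^*$ in the same way. Define the convex subsets
$$E'=\{u\in E:h_A(u)\le a_E\cdot u+100\gamma\},$$
$$G'=\{u\in G:h_B(u)\le b_G\cdot u+100\gamma\}.$$
By (8), each $z(w)$ belongs to a set $E'\cap G'$.

*Replacing $z(w)$ by another point:* We claim that every $v$ in this intersection satisfies
$$|v-z(w)|=O(\sqrt\gamma),\qquad (a_E-p(w))\cdot v\le O(\gamma).\tag{10}$$
Put $\phi(u)=(a_E+b_G)\cdot u-\rho|u|$. From (5), (8), and (9),
$$\phi(v)\ge0,\qquad \phi(z)\le100\gamma,\qquad \phi(2z-v)\ge-2\gamma.$$
Consequently,
$$\phi(v)+\rho\bigl(|v|+|2z-v|-2|z|\bigr)=2\phi(z)-\phi(2z-v)\le202\gamma.$$
The norm is strongly convex on $[-3,3]^2\times\{1\}$, so the expression in parentheses is at least a constant times $|v-z|^2$. This proves the first part of (10) and gives $\phi(v)\le202\gamma$. It follows that
$$h(v)\le\phi(v)+\rho|v|+200\gamma\le|v|+O(\gamma).$$
The angle between $w$ and $v$ is $O(\sqrt\gamma)$, so (3) gives $(p(w)+q(w))\cdot v\ge|v|-O(\gamma)$. Thus the nonnegative numbers $h_A(v)-p(w)\cdot v$ and $h_B(v)-q(w)\cdot v$ have sum $O(\gamma)$. Since $a_E\cdot v\le h_A(v)$, the second part of (10) follows.

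*Segments:* Apply Lemma 3 to the families $\{E'\}$ and $\{G'\}$. We obtain $O(NL^3)$ segments. Assign to $w$ a segment $S\subset E'$ and a point $v=v(w)\in S\cap G'$, where $z(w)\in E'\cap G'$. Make these choices depend only on the pair $E',G'$.

Bisect each segment, and keep bisecting its two end pieces until they have length at most $\sqrt\gamma$. This gives $O(L)$ pieces per segment. Every piece other than the two end pieces can be extended by its own length in both directions without leaving $S$. Assign $w$ to a piece $I$ that contains $v(w)$.

If $I$ has length at most $\sqrt\gamma$, all directions assigned to it lie in a cap of radius $O(\sqrt\gamma)$, and they form $O(1)$ clusters.

*Chains:* Suppose $I$ is longer than $\sqrt\gamma$. For $w$ assigned to $I$, consider the affine function
$$g_w(u)=100\gamma+(a_E-p(w))\cdot u.$$
It is nonnegative on $S$, because $p(w)\in A$ and $S\subset E'$. By (10), $g_w(v(w))=O(\gamma)$. A nonnegative affine function on a segment varies by at most a factor of two on the middle third. Hence $0\le g_w\le O(\gamma)$ on all of $I$.

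Let $c_0>0$ be a small constant. Divide the directions assigned to $I$ into $O(1)$ classes so that, within a class, the values of $g_w$ at each endpoint of $I$ differ by at most $c_0\gamma$. Let $e_1,e_2$ be orthonormal vectors parallel to $\Pi$, with $e_1$ along $I$. For $w,w'$ in one class, the vector $x=p(w')-p(w)$ satisfies
$$|x\cdot u|\le c_0\gamma\quad(u\in I),\qquad |x\cdot e_1|\le2c_0\sqrt\gamma.\tag{11}$$
Because $\gamma_0$ is small, we can write
$$w=\alpha\,(v(w)+\xi e_1+\eta e_2),\qquad 0<\alpha\le1,\quad |\xi|=O(\sqrt\gamma).$$
Split each class according to whether $\eta\ge0$ or $\eta<0$. Put $\sigma(w)=p(w)\cdot e_2$ in the first case and $\sigma(w)=-p(w)\cdot e_2$ in the second. If $\sigma(w')\ge\sigma(w)$, then $\eta\,x\cdot e_2\ge0$, and (11) gives
$$x\cdot w\ge-c_0\gamma-O(c_0\gamma)\ge-\gamma/2$$
for small enough $c_0$. This is (7).

Every direction has now been assigned to a cluster or an $A$-chain. Exchanging $A$ and $B$ assigns it also to a cluster or a $B$-chain. If either assignment is a cluster, retain just one such assignment. Subsets of clusters and chains keep their defining properties, so the proof is complete. ∎

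## Appendix II: Proof of Theorem 4

We first take $m=5$ and postpone scaling into the unit ball. For large $n$, put
$$\eta=n^{-7},\qquad \kappa=n^{-20},\qquad \tau=\kappa\eta^2/6.$$
For integers $1\le x\le n$ and $1\le y\le n^2$, define
$$z(x,y)=3^{-1/2}(\sin\eta x-\kappa\sin\eta y,\ \cos\eta x,\ \sin\eta y,\ \cos\eta y,\ 1).$$
Let $Z$ be the set of these $n^3$ points. Their mutual distances are at least $\eta/2$, and Taylor expansion gives
$$|z(x,y)|=1+\tau\bigl(-2xy+O(n^{-2})\bigr).\tag{12}$$

*The fixed object:* The polytope $\operatorname{co}Z$ is an affine copy of the product of an $n$-gon and an $n^2$-gon. Let $\bar z$ be the mean of $Z$, and put $W=\operatorname{co}(Z\cup\{-\bar z/2\})$. This pyramid has $n^2+n+1$ facets.

Each polygon contains a disk of radius $n^{-O(1)}$ about the mean of its vertices, so $W$ contains a ball of radius $n^{-O(1)}$ about the origin. Its polar $B$ therefore has $O(n^2)$ vertices and radius $n^{O(1)}$. On the boundary of $W$ we have $h_B=1$. Set $K_2=-B$.

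For every nonempty compact convex set $X$ within distance $O(n^{-16})$ of the origin, we claim that
$$r(X+B)=\min_{z\in Z}\frac{1+h_X(z)}{|z|}.\tag{13}$$
Let $r_0=1+o(1)$ be the right side. It suffices to show that $1+h_X(u)\ge r_0|u|$ on $W$. Write $u=\sum\lambda_iv_i$ as a convex combination of at most six vertices. If the apex has weight at least $1/6$, then $|u|\le0.95$ and the inequality holds.

Otherwise the largest weight $\lambda$ belongs to some $z\in Z$. We have
$$|u|^2=\sum_i\lambda_i|v_i|^2-\frac12\sum_{i,j}\lambda_i\lambda_j|v_i-v_j|^2\le|z|^2-\bigl(\eta^2/8-O(\tau n^3)\bigr)(1-\lambda).$$
Thus $|u|\le|z|-\eta^2(1-\lambda)/20$. On the other hand, $h_X(u)\ge h_X(z)-O(n^{-16})(1-\lambda)$. Since $\eta^2=n^{-14}$, the inequality follows, and (13) is proved.

*The hidden object:* Consider the $O(n^3)$ lines $\ell:y=\alpha x+\beta$ with integers $1\le\alpha\le n$ and $|\beta|\le n^2$. Each grid point lies on $n$ of them, and each contains at most $n$ grid points. The polynomial
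$$-2xy-(y-\alpha x-\beta)^2/\alpha$$
has no $xy$ term, and its coefficients are $O(n^4)$. On the grid, each of $1,x,y,x^2,y^2$ agrees to within $O(\eta^2n^8)$ with a linear function of $z(x,y)$ having coefficients $O(\eta^{-2})$. By (12), there is therefore a vector $a_\ell$ with $|a_\ell|=O(n^{-16})$ and
$$1+a_\ell\cdot z-|z|=-\tau\bigl((y-\alpha x-\beta)^2/\alpha+O(n^{-2})\bigr).\tag{14}$$

Form a set $H$ of lines by including each independently with probability $(\ln n)/n$. Let $K_1$ be the convex hull of the following *generators*: the $a_\ell$ with $\ell\in H$, and the midpoints $(a_\ell+a_{\ell'})/2$ for all pairs of distinct lines, whether in $H$ or not.

Say that $a_\ell$ *covers* the grid points on $\ell$, and that a midpoint covers the common grid point of its two lines, if there is one. Let $Y$ be a nonempty set of generators. By (13) and (14),
$$r(\operatorname{co}Y+B)=1+O(\tau n^{-2})$$
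if $Y$ covers the grid, and $r(\operatorname{co}Y+B)\le1-\tau/(3n)$ if it does not. The midpoints alone cover the grid.

Take $\epsilon=\tau/(4n)$. Then $Y$ and the vertices of $K_2$ form a certificate exactly when $Y$ covers the grid. Use the lines of $H$, together with one midpoint for each grid point they miss. A grid point is missed with probability at most $1/n$, so
$$\mathbb E\,N=O(n^2\log n).\tag{15}$$

*The support mapping:* Given $u$, order all lines by decreasing $a_\ell\cdot u$, breaking ties in a fixed way. Let $\ell,\ell'$ be the first two. Return $a_\ell$ if $\ell\in H$, and $(a_\ell+a_{\ell'})/2$ otherwise. In both cases this is a support point of $K_1$, and it reveals only whether $\ell\in H$. The support mapping of $K_2$ reveals nothing about $H$.

Given the past, an evaluation therefore covers at most $1+\ln n$ new grid points in expectation. By the proof of Lemma 1, a valid procedure cannot stop until the returned generators cover the grid. Its number $T$ of evaluations thus satisfies
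$$\mathbb E\,T\ge n^3/(1+\ln n).$$
Comparison with (15) shows that, for some fixed $H$, the expectation of $T$ is $\Omega(Nn/\log^2n)$.

For $m>5$, replace $B$ by $B\times[-2,2]^{m-5}$ and embed $K_1$ in the first five coordinates. The depths above are unchanged, and the number of vertices of $B$ is multiplied by a constant.

Finally, the ratio of the radii of the objects to the tolerance is at most $n^{C}$ for a constant $C$. Given a small $\epsilon$, take $n=\lfloor\epsilon^{-1/C}\rfloor$ and scale the construction so that its tolerance is $\epsilon$. The objects then lie in the unit ball, and the theorem follows with $c=1/(2C)$. ∎
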